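\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Recursive utility optimization with tame coefficients is solvable for all data if and only if the coefficients are concave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. An investor with a nonlinear wealth equation maximizes a recursive utility of terminal wealth. Optimal portfolios are known to exist when the wealth drift and the utility generator are concave. We prove a converse. The two coefficients are Lipschitz and may depend on a diffusion factor. They are assumed to be tame, which is the case if they are built from real analytic functions by finitely many maxima and minima. An optimal portfolio then exists for every initial state, every bounded stopping time horizon and every state-dependent terminal utility of the usual strictly concave type if and only if each coefficient is jointly concave in its state and volatility variables. If the coefficients are concave in the volatility variables but not jointly, existence can fail even with randomized portfolios. For a class of positively homogeneous coefficients, which covers K-ignorance, different borrowing and lending rates and a large investor, one fixed deterministic horizon is enough.

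\textbf{Key words}. recursive utility optimization, nonlinear wealth equation, nonconcave coefficient, existence of optimal controls, Tanaka's equation, o-minimal structure

\textbf{Mathematics Subject Classification (2020)} 60H10 93E20 49J55 91G10

\section{Introduction}

Portfolio choice becomes nonlinear in two ways. The drift $b(x,q)$ of the wealth may be a nonlinear function of the wealth $x$ and its volatility $q$, as it is for the large investor of Cuoco and Cvitani\'c \cite{CC}. Preferences may also be given by a backward stochastic differential equation (BSDE) with a nonlinear generator $f(y,z)$, as in Duffie and Epstein \cite{DE} and Chen and Epstein \cite{CE}.

For general terminal utilities, the existence theory of this problem rests on concavity. El Karoui, Peng and Quenez \cite{EPQ} treated smooth concave coefficients. Heyne, Kupper and Tangpi \cite{HKT} obtained existence for concave recursive utilities in an incomplete linear market. Ji and Shi \cite{JS} allowed both coefficients to be nonsmooth, and used their concavity to construct a saddle point.

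Much less is known without concavity. Ji and Peng \cite{JP}, Ji and Shi \cite{JS2} and Hu \cite{Hu} gave conditions which an optimum must satisfy if there is one. There are reasons to hope that one exists. Hu, Imkeller and M\"uller \cite{HIM} found optimal portfolios under nonconvex constraints for exponential, power and logarithmic utilities. In the general existence theorems of stochastic control \cite{HL,BLRT}, convexity is imposed with the state frozen, so joint concavity in $(x,q)$ and $(y,z)$ looks excessive. Finally, the explicit solution in \cite[Section 4.3]{JS} depends on the ambiguity aversion $K$ and the price impact $\varepsilon$ only through $K+\varepsilon$. This suggests that concavity of one coefficient could make up for nonconcavity of the other.

We show that the concavity hypothesis of \cite{JS} is in fact the exact condition for a general existence theorem. We take Lipschitz coefficients which are driven by a diffusion factor and are tame in the sense of Section 2.5. This class contains the nonsmooth functions built from analytic ones by maxima and minima. Theorem \ref{main} states that the problem is solvable for all initial states, all stopping time horizons and all state-dependent utilities as in Definition \ref{defU} if and only if $b$ and $f$ are both jointly concave. In particular, neither coefficient can compensate for the other. Concavity in $q$ and $z$ alone is insufficient even if the investor may randomize. Theorem \ref{fixed} gives the same equivalence on one deterministic horizon for a class of positively homogeneous coefficients.

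The main difficulty is to produce a problem without solution from an \emph{arbitrary} failure of concavity, when the value function cannot be computed. We build the terminal utility forward in time. A finite-dimensional stochastic equation drives a random polynomial, which is a supersolution of the Bellman equation and is exact along just two paths $X^-\leq X^+$. An optimal wealth process must stay on these paths. If concavity fails in a volatility variable, we make the paths reflect off each other, and an optimal wealth would give a strong solution of Tanaka's equation. If only joint concavity fails, the paths start on opposite sides of the initial wealth, and an optimal wealth would have to jump at time zero.

Several ingredients have earlier sources. Equations without strong solutions have appeared in particular control problems, see Bene\v s, Karatzas and Rishel \cite{BKR} and Cox and Robinson \cite{CR}. The convexifying effect of fast Brownian gambles appears in \cite{BQR,BER}. Utilities generated forward in time are due to Musiela and Zariphopoulou \cite{MZ}. Jiang \cite{Ji} showed that a convex $g$-expectation has a convex generator. Our hypothesis contains no convexity, and we know of no earlier result which derives concavity of a generator from the existence of optimizers.

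Section 2 sets up the problem, and Section 3 contains the two theorems. Section 4 applies them to investors with K-ignorance. It includes an example of nonexistence in which all data are deterministic.

\section{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\F_t\}_{t\geq0}$, and fix $T>0$. A dot denotes the scalar product, and a prime denotes the derivative in the wealth variable. The positive constants $c$ and $C$ may change from line to line. The economy is described by an $\R^m$-valued factor
\[
d\Theta_t=a_0(\Theta_t)dt+a_1(\Theta_t)dW_t,\qquad \Theta_0=\theta,
\]
where $a_0$ and $a_1$ are Lipschitz. The factor may be degenerate or absent, and time may be one of its components.

\subsection{The wealth process}

As in \cite{EPQ,JS}, the volatility matrix of the stocks is invertible, so we identify a portfolio with the volatility $q$ of the wealth it generates:
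\begin{equation}\label{wealth}
dX_t=b(\Theta_t,X_t,q_t)dt+q_t\cdot dW_t,\qquad X_0=x>0.
\end{equation}

\begin{assumption}\label{assb}
The function $b:\R^m\times\R\times\R^d\to\R$ is continuous, is Lipschitz in $(x,q)$ uniformly in $\theta$, and satisfies $b(\theta,0,0)=0$.
\end{assumption}

\begin{example}\label{ex}
Take the identity as volatility matrix. Let $\mu\in\R^d$ be the vector of expected returns, $r$ the lending rate, $\bar r$ the borrowing rate and $\varepsilon_i$ the price impact in the $i$th stock. With constant parameters, the three markets of \cite{JS} are special cases of
\begin{equation}\label{exb}
b(x,q)=rx+q\cdot(\mu-r\mathbf 1)-(\bar r-r)(x-q\cdot\mathbf 1)^--\sum_i\varepsilon_i|q_i|.
\end{equation}
We allow $\bar r-r$ and $\varepsilon_i$ to have either sign.
\end{example}

\subsection{The recursive utility}

A \emph{horizon} is a stopping time $\tau$ with $0<\tau\leq T$. The recursive utility solves
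\begin{equation}\label{bsde}
Y_t=U(X_\tau)+\int_t^\tau f(\Theta_s,Y_s,Z_s)ds-\int_t^\tau Z_s\cdot dW_s .
\end{equation}

\begin{assumption}\label{assf}
The function $f:\R^m\times\R\times\R^d\to\R$ is continuous, is Lipschitz in $(y,z)$ uniformly in $\theta$, and $f(\cdot,0,0)$ is bounded.
\end{assumption}

The terminal utilities are the state-dependent versions of those in \cite[Section 2.2]{JS}.

\begin{definition}\label{defU}
$\mathcal U(\tau)$ is the set of functions $U:\Omega\times[0,\infty)\to\R$, $\F_\tau$-measurable in $\omega$, such that

(i) $U(\omega,\cdot)$ is continuous, strictly increasing, strictly concave and $C^2$ on $(0,\infty)$, with $U'(0+)=\infty$, $U'(\infty)=0$ and $U(\infty)=\infty$;

(ii) $|U(x)|\leq\kappa(1+x^\alpha)$ for some $\alpha\in(0,1)$ and some random variable $\kappa$ with moments of all orders.
\end{definition}

\subsection{Classical formulation}

A progressively measurable portfolio $q$ is \emph{admissible} if $E\int_0^\tau|q_t|^2dt<\infty$ and $X\geq0$ on $[0,\tau]$. For $U\in\mathcal U(\tau)$, problem $\mathrm P(\theta,x,\tau,U)$ is
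\begin{equation}\label{prob}
\text{maximize }Y_0\text{ over admissible }q,\text{ subject to (\ref{wealth}) and (\ref{bsde}).}
\end{equation}
Only positive wealth matters, so concavity of $b$ always refers to the region $x>0$.

\subsection{Backward formulation}

For $\xi\in L^2_+(\F_\tau)$, let $X^\xi$ solve the wealth equation as a BSDE with terminal value $\xi$, and let $Y^\xi$ be the corresponding utility. By comparison, $X^\xi\geq0$. Hence (\ref{prob}) amounts to maximizing $Y_0^\xi$ subject to $X_0^\xi=x$, as in \cite{EPQ,JS}.

We use the standard linearization of BSDEs \cite{EPQ1}. A \emph{deflator} is a process $\exp(\int_t^s\beta_rdr+\int_t^s\gamma_r\cdot dW_r)$ with $\beta,\gamma$ bounded by a fixed constant, determined by the Lipschitz constants. On intervals of length at most $T$, all positive and negative conditional moments of deflators are uniformly bounded. On intervals of length at most $t_1$, deflators differ from $1$ by $O(\sqrt{t_1})$ in every conditional $L^p$ norm.

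Let $Y$ solve (\ref{bsde}), and let $\vartheta\leq\tau$ be a stopping time. Suppose that
\[
d\bar Y_t=-f(\Theta_t,\bar Y_t,\bar Z_t)dt+\bar Z_t\cdot dW_t+dA_t,
\]
where $A$ is continuous, $A_0=0$, and $\sup|\bar Y|$, $\bar Z$ and the variation of $A$ are square integrable. Then, for some deflator $\Gamma$,
\begin{equation}\label{lin}
\bar Y_t-Y_t=E\Big[\Gamma_{t,\vartheta}(\bar Y_\vartheta-Y_\vartheta)-\int_t^\vartheta\Gamma_{t,s}dA_s\Big|\F_t\Big].
\end{equation}
Applying this to $\bar Y-A$ gives
\begin{equation}\label{stab}
|\bar Y_0-Y_0|\leq C\big(\|\bar Y_\vartheta-Y_\vartheta\|_{L^2}+\|\sup_t|A_t|\|_{L^2}\big).
\end{equation}
The same formulas hold for the wealth equation, where we write $N$ for the deflator. In particular $X^\xi_t=E[N_{t,\tau}\xi|\F_t]$, with $N$ depending on $\xi$.

\subsection{Tame coefficients}

Fix an o-minimal structure on the real field \cite{Dr,DM}. We call a function \emph{tame} if its restriction to each compact box is definable in this structure. The reader may take the globally subanalytic sets. Real analytic functions are then tame, and so are sums, products, compositions, maxima and minima of finitely many continuous tame functions.

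\begin{assumption}\label{asst}
The functions $b$ and $f$ are tame in all their variables.
\end{assumption}

We need only the following facts from \cite{Dr,DM}.

(T1) A set described by a first-order formula involving definable sets is definable. A definable family of nonempty sets has a definable selection.

(T2) A definable set with empty interior is Lebesgue null, and it is finite if it lies in $\R$. Hence, if countably many definable sets cover a nonempty open set, one of them has an interior point.

(T3) For each finite $j$, a definable function on an open set is $C^j$ outside a relatively closed definable set with empty interior.

\section{Main results}

Sufficiency of concavity is essentially known \cite{EPQ,JS}. We give a short proof which covers our class of data.

\begin{lemma}\label{exist}
Under Assumptions \ref{assb} and \ref{assf}, suppose that $b(\theta,\cdot,\cdot)$ and $f(\theta,\cdot,\cdot)$ are concave for all $\theta$. Then every problem $\mathrm P(\theta,x,\tau,U)$ has a unique optimal terminal wealth.
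\end{lemma}

\pf By comparison, $\xi\mapsto X_0^\xi$ is convex and $\xi\mapsto Y_0^\xi$ is concave on $L^2_+(\F_\tau)$. Both maps are continuous. Thus $Y_0^\xi$ has a maximizer $\xi_n$ on the weakly compact set $\mathcal A_n=\{0\leq\xi\leq n,\ X_0^\xi\leq x\}$. We show that $(\xi_n)$ is bounded in $L^2$.

Since $E[N\xi_n]\leq x$, the Cauchy--Schwarz inequality bounds $E\sqrt{\xi_n}$. So there is $k_0$, independent of $n$, such that $B=\{\xi_n\leq k_0\}$ has probability at least $1/2$. Let $k\geq k_0+2$ and $A=\{\xi_n>k\}$, and suppose that $a=P(A)>0$. Put $\eta=(1-\alpha)/6$. H\"older's inequality gives, for all deflators,
\[
E[N1_A]\geq ca^{1+\eta},\qquad E[\Gamma\kappa1_A]\leq Ca^{1-\eta},\qquad E[\Gamma U'(k_0+1)1_B]\geq c .
\]
For the last bound, intersect $B$ with a fixed event of probability at least $3/4$ on which $U'(k_0+1)$ is bounded away from zero. By (\ref{lin}), for a small constant $c_1>0$ the variable $\xi_n-1_A+c_1a^{1+\eta}1_B$ belongs to $\mathcal A_n$. Concavity gives $U'(k-1)\leq C\kappa k^{\alpha-1}$. Optimality of $\xi_n$ and (\ref{lin}) therefore yield
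\[
0\geq ca^{1+\eta}-Ck^{\alpha-1}a^{1-\eta}.
\]
Thus $P(\xi_n>k)\leq Ck^{-3}$ uniformly in $n$.

Let $\hat\xi$ be a weak limit of a subsequence. Then $X_0^{\hat\xi}\leq x$. For every feasible $\xi$ we have $Y_0^{\hat\xi}\geq\lim Y_0^{\xi_n}\geq\lim Y_0^{\xi\wedge n}=Y_0^\xi$. Strict monotonicity gives $X_0^{\hat\xi}=x$, and strict concavity of $U$ gives uniqueness. \eop

We turn to necessity. For $v=(\theta,x,y,p,z)$ with $x,p>0$, put
\[
F_v(q)=p\,b(\theta,x,q)+f(\theta,y,z+pq).
\]
For a real function $\phi$ and an $\R^d$-valued function $\psi$ of $x$, put
\[
H(\theta,x,q;\phi,\psi)=F_{(\theta,x,\phi(x),\phi'(x),\psi(x))}(q)+\psi'(x)\cdot q+\tfrac12\phi''(x)|q|^2 .
\]
Let $\phi_t$ be a polynomial of bounded degree with $d\phi_t=\lambda_tdt+\psi_t\cdot dW_t$, and let $X$ solve (\ref{wealth}). By It\^o's formula, $\bar Y_t=\phi_t(X_t)$ and $\bar Z_t=\psi_t(X_t)+\phi_t'(X_t)q_t$ satisfy
\begin{equation}\label{ito}
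d\bar Y_t=-f(\Theta_t,\bar Y_t,\bar Z_t)dt+\bar Z_t\cdot dW_t+\big[\lambda_t(X_t)+H(\Theta_t,X_t,q_t;\phi_t,\psi_t)\big]dt .
\end{equation}

\begin{definition}\label{defcal}
A calibration from $\theta_0$ consists of a compact interval $J\subset(0,\infty)$, a stopping time $\tau_0>0$, a polynomial process $\phi$ as above with bounded $\lambda$ and $\psi$, bounded portfolios $q^\pm$, and continuous adapted $J$-valued processes $X^-\leq X^+$ starting in the interior of $J$. With $\Theta_0=\theta_0$, the following must hold on $[0,\tau_0]$.

(a) On $J$ we have $\phi_t'>0$, and $\phi_t''<0$ for $t>0$.

(b) For a constant $c>0$ and all $(x,q)\in J\times\R^d$,
\[
\lambda_t(x)+H(\Theta_t,x,q;\phi_t,\psi_t)\leq-c(x-X_t^-)^2(x-X_t^+)^2,
\]
with equality at $(X_t^-,q_t^-)$ and $(X_t^+,q_t^+)$.

(c) $dX_t^\pm=b(\Theta_t,X_t^\pm,q_t^\pm)dt+q_t^\pm\cdot dW_t\pm dL_t$, where $L$ is continuous and nondecreasing, starts at $0$, and grows only when $X^-=X^+$.

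(d) Either $X_0^-=X_0^+$ (type I), or $X_0^-<X_0^+$, $L\equiv0$ and $\phi_0$ is affine (type II).
\end{definition}

\begin{lemma}\label{cal}
Under Assumptions \ref{assb} and \ref{assf}, consider a calibration and put $x_0=(X_0^-+X_0^+)/2$. There are a horizon $\tau\leq\tau_0$ and $U\in\mathcal U(\tau)$ such that $\mathrm P(\theta_0,x_0,\tau,U)$ has value $\phi_0(x_0)$, and every optimal wealth process satisfies
\begin{equation}\label{two}
X_t\in\{X_t^-,X_t^+\},\qquad 0\leq t\leq\tau .
\end{equation}
\end{lemma}

\pf \textbf{Step 1.} We construct $\tau$ and $U$. Choose compact intervals $J_0,J_1$ with $X_0^\pm\in\mathrm{int}\,J_0$, $J_0\subset\mathrm{int}\,J_1$ and $J_1\subset\mathrm{int}\,J$. Let $w$ be smooth, with $w=0$ on $J_0$, $w''>0$ on $J\setminus J_0$, and $w'<\phi_0'$ on $J$. Set $u=\phi_0-w$ on $J$. Since $\phi_0''\leq0$, we can extend $u$ smoothly to $(0,\infty)$ so that $u'>0$ everywhere, $u''<0$ outside $J_0$, and $u'(x)=x^{-1/2}$ near $0$ and near $\infty$.

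Let $0\leq\chi\leq1$ be smooth, equal to $1$ on $J_1$, and supported in the interior of $J$. Choose $\delta>0$ such that $w\geq4\delta$ on $J\setminus J_1$, and such that $\|g\|_{C^2(J)}\leq\delta$ implies
\[
|(\chi g)'|\leq u'/2\ \text{ on }J,\qquad |(\chi g)''|\leq|u''|/2\ \text{ on }J\setminus J_1 .
\]
Let $t_1\in(0,T]$ be a constant, to be taken small. Let $\tau$ be the minimum of $\tau_0$, $t_1$, and the first time at which $\|\phi_t-\phi_0\|_{C^2(J)}=\delta$, or $L_t=1$, or one of $X^\pm$ reaches $\partial J_0$. Define
\begin{equation}\label{U}
U=u+\chi(\phi_\tau-\phi_0).
\end{equation}
On $J_1$ we have $U=\phi_\tau-w$. It follows that $U'>0>U''$ everywhere and $U\in\mathcal U(\tau)$. Moreover
\[
U\leq u+\delta,\qquad U\leq\phi_\tau\ \text{ on }J,\qquad U=\phi_\tau\ \text{ on }J_0 .
\]

\textbf{Step 2.} We prove the upper bound. Take an admissible portfolio with $X_0=x_0$. Let $\vartheta$ be the minimum of $\tau$ and the hitting time of $\partial J$ by $X$.

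On $\{X_\vartheta\in\partial J\}$ put $\zeta=u'(X_\vartheta)$. By (\ref{lin}), there are deflators $N,\Gamma$ over $[\vartheta,\tau]$ with $X_\vartheta=E[NX_\tau|\F_\vartheta]$ and $Y_\vartheta\leq E[\Gamma U(X_\tau)|\F_\vartheta]+Ct_1$. The conjugate $\tilde u(s)=\sup_{x>0}[u(x)-sx]$ has slopes bounded by $C(1+s^{-2})$, and
\[
\Gamma u(X_\tau)\leq\Gamma\tilde u(\zeta N/\Gamma)+\zeta NX_\tau .
\]
Consequently
\[
Y_\vartheta\leq\tilde u(\zeta)+\zeta X_\vartheta+\delta+C\sqrt{t_1}=u(X_\vartheta)+\delta+C\sqrt{t_1},
\]
where $C$ depends on neither $t_1$ nor the portfolio. Choose $t_1$ with $C\sqrt{t_1}\leq\delta$. Since $w\geq4\delta$ on $\partial J$, we get $Y_\vartheta\leq\phi_\vartheta(X_\vartheta)-\delta$ on this event. On its complement, $\vartheta=\tau$ and $Y_\tau\leq\phi_\tau(X_\tau)$.

Now (\ref{lin}), (\ref{ito}) and (b) give, with another deflator,
\begin{equation}\label{gap}
\phi_0(x_0)-Y_0\geq E\Big[\delta\Gamma_{0,\vartheta}1_{\{X_\vartheta\in\partial J\}}+c\int_0^\vartheta\Gamma_{0,t}(X_t-X_t^-)^2(X_t-X_t^+)^2dt\Big].
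\end{equation}
So $Y_0\leq\phi_0(x_0)$. By continuity of the paths, equality implies (\ref{two}).

\textbf{Step 3.} We show that this bound is the value. It suffices to find $J_0$-valued $\xi_n$ with $X_0^{\xi_n}\to x_0$ and $Y_0^{\xi_n}\to\phi_0(x_0)$. Indeed, by (\ref{lin}), the budget is then met exactly after adding constants which tend to $0$.

For type I, let $k_t=(-1)^{\lfloor nL_t\rfloor}$. Let $\hat X_t=X_t^+$ if $k_t=1$, and $\hat X_t=X_t^-$ otherwise. There are at most $n$ switches, all at times when $X^-=X^+$. Hence $\hat X$ is continuous. It solves the wealth equation with the additional term $\int k\,dL$, which is bounded by $1/n$. By the equality in (b), $\phi_t(\hat X_t)$ solves (\ref{bsde}) with terminal value $U(\hat X_\tau)$ and the additional term
\[
A^n_t=\int_0^t\phi_s'(X_s^+)k_s\,dL_s .
\]
These processes are uniformly bounded. Approximating the continuous path $\phi_s'(X_s^+)$ by step functions shows that $\sup_t|A_t^n|\to0$ almost surely. By (\ref{stab}), $\xi_n=\hat X_\tau$ has the required properties.

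For type II, put $\tau_n=\tau\wedge\frac1n$. Let $\xi_n=X_\tau^+$ on $\{W^1_{\tau_n}>0\}$ and $\xi_n=X_\tau^-$ on the complement. The probabilities of both events tend to $1/2$. On them, the pair $(X^{\xi_n},Y^{\xi_n})$ at time $\tau_n$ equals $(X^\pm_{\tau_n},\phi_{\tau_n}(X^\pm_{\tau_n}))$ respectively. By (\ref{lin}) on $[0,\tau_n]$,
\[
X_0^{\xi_n}\to x_0,\qquad Y_0^{\xi_n}\to\tfrac12\big(\phi_0(X_0^-)+\phi_0(X_0^+)\big)=\phi_0(x_0).
\]
\eop

The next lemma reduces to the classical argument for Tanaka's equation. By an It\^o process we mean a continuous semimartingale whose drift and quadratic variation are absolutely continuous.

\begin{lemma}\label{tanaka}
Let $S$ solve an SDE driven by $W$ with bounded Lipschitz coefficients and normal reflection in the half-space $\{R\geq0\}$, where $R$ is its last coordinate:
\[
dR_t=\nu(S_t)dt+a(S_t)\cdot dW_t+dL_t,\qquad R_0=0 .
\]
Suppose that $a$ takes values in a closed ball which does not contain $0$. Then there is no $\{\F_t\}$-adapted It\^o process $D$ with $|D|=R$ up to a stopping time $\tau>0$.
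\end{lemma}

\pf Choose orthogonal matrices $O(a)$, smooth in $a$ on this ball, with first row $a/|a|$. Let $T_s$ be the inverse of $t\mapsto\int_0^t|a(S_r)|^2dr$, and put
\[
B_s=\int_0^{T_s}|a|\,O(a)\,dW+e_1\int_0^{T_s}\nu\,dt,\qquad 0\leq s\leq1 .
\]
By the theorems of L\'evy and Girsanov, $B$ is an $\{\F_{T_s}\}$-Brownian motion under an equivalent probability $Q$. We have $R_{T_s}=B_s^1+L_{T_s}$ and
\[
dT_s=|a|^{-2}ds,\qquad dW_{T_s}=|a|^{-1}O(a)^{-1}\big(dB_s-e_1\nu|a|^{-2}ds\big).
\]
Thus $(T_s,W_{T_s},S_{T_s})$ solves a reflected SDE with Lipschitz coefficients driven by $B$, and so it is adapted to $B$. Suppose that $D$ exists. As $D_{\cdot\wedge\tau}$ is a nonanticipating functional of $W$, there are Borel maps $\Lambda_s$ with $D_{T_s\wedge\tau}=\Lambda_s(B_{\cdot\wedge s})$.

Let $\bar\tau=\int_0^\tau|a|^2dt>0$. The zero set of the reflected Brownian motion $R_{T_s}$ is Lebesgue null, and $D_{T_s}$ is an It\^o process. Hence $dD_{T_s}=\sgn(D_{T_s})dB_s^1$ for $s\leq\bar\tau$. Take an independent Brownian motion $B^0$ on an extension of the space, and set
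\[
\tilde D_s=D_{T_s\wedge\tau}+B_s^0-B^0_{s\wedge\bar\tau},\qquad
\tilde B=\Big(\int\sgn(\tilde D)d\tilde D,\ B^2,\dots,B^d\Big).
\]
Then $(\tilde D,B^2,\dots,B^d)$ is a Brownian motion, so $(\tilde D,\tilde B)$ and $(-\tilde D,\tilde B)$ have the same law. For $s>0$, the two events $\{\pm\tilde D_s=\Lambda_s(\tilde B_{\cdot\wedge s})\}$ therefore have equal probability, and they are almost surely disjoint. Since $\tilde B=B$ up to $\bar\tau$, the event with the plus sign contains $\{\bar\tau>s\}$. Thus $Q(\bar\tau>s)\leq1/2$ for all $s\in(0,1]$, which contradicts $\bar\tau>0$. \eop

We construct calibrations by Hermite interpolation. Given nodes $x^-,x^+$, which may coincide, write
\[
\Delta(x)=(x-x^-)(x-x^+).
\]
Let $I_jg$ be the polynomial of degree at most $2j-1$ which interpolates $g$ with each node taken $j$ times. In Newton's form, its coefficients are divided differences of $g$ of order less than $2j$, and $(g-I_jg)/\Delta^j$ is a divided difference of order $2j$. If $g$ is $C^{i+1}$ jointly in $x$ and some parameters, the Hermite--Genocchi formula shows that its divided differences of order $i$ are $C^1$ in the nodes and the parameters.

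\begin{lemma}\label{typeI}
Under Assumptions \ref{assb}, \ref{assf} and \ref{asst}, suppose that some function $b(\theta,x,\cdot)$ with $x>0$, or some function $f(\theta,y,\cdot)$, is not concave. Then some problem $\mathrm P(\theta_0,x_0,\tau,U)$ has no optimal portfolio. Here $U$ has the form (\ref{U}), and $-xU''(x)/U'(x)$ is bounded below by a positive constant.
\end{lemma}

\pf \textbf{Step 1.} We show that some $F_v$ is not concave. If $b(\theta,x,\cdot)$ is not concave, choose a point $z$ of differentiability of $f(\theta,y,\cdot)$. As $p\to0$, the function $(F_v-f(\theta,y,z))/p$ converges pointwise to $b(\theta,x,\cdot)$ plus a linear function. If $f(\theta,y,\cdot)$ is not concave, choose a point $q_1$ of differentiability of $b(\theta,x,\cdot)$ and put $z=-pq_1$. As $p\to\infty$, the function $F_v(q_1+\cdot/p)-pb(\theta,x,q_1)$ converges pointwise to $f(\theta,y,\cdot)$ plus a linear function. The claim follows in both cases.

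\textbf{Step 2.} We find a smooth family of double maxima. By continuity, $G(q)=F_v(q)-\frac A2|q|^2$ is not concave for all $(v,A)$ in a compact box with nonempty interior on which $x,p,A>0$. For such $(v,A)$, take a point $q_1$ at which $G$ lies strictly below its concave envelope. Let $-\sigma$ be a supergradient of the envelope there. Since $G(q)/|q|\to-\infty$, the point $q_1$ is a convex combination of maximizers of $G(q)+\sigma\cdot q$. It is not itself a maximizer, so there are at least two.

For $|\sigma|\leq n$, all maximizers lie in a fixed ball. So the set of $(v,A)$ which have two maximizers for some $|\sigma|\leq n$ is definable. These sets cover the box. By (T1)--(T3), there are an open set $\mathcal V$ and $C^7$ functions $\Sigma,Q^-,Q^+,M$ on $\mathcal V$ such that $Q^-\neq Q^+$ everywhere and
\begin{equation}\label{tie}
F_v(q)+\Sigma(v,A)\cdot q-\tfrac A2|q|^2\leq M(v,A),\quad\text{with equality at }q=Q^\pm(v,A).
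\end{equation}
By (T3) we may also assume that $b(\theta,x,Q^\pm(v,A))$ are $C^1$ on $\mathcal V$.

\textbf{Step 3.} We define $\psi$, $\lambda$ and $q^\pm$ as functions of a finite-dimensional state. Fix $(\theta_0,x_0,y_0,p_0,z_0,A_0)\in\mathcal V$ and put
\[
\phi_0(x)=y_0+p_0(x-x_0)-\tfrac12A_0(x-x_0)^2 .
\]
The state is $S=(\theta,\phi,\bar x,R)$, where $\phi$ is a polynomial of degree at most five. The nodes are $x^\pm=\bar x\pm R$. Take a small interval $J$ around $x_0$, and then a small closed ball $\mathcal O$ around $S_0=(\theta_0,\phi_0,x_0,0)$. For $S\in\mathcal O$ we have $x^\pm\in J$, and $\phi'>0$, $\phi''\leq-A_0/2$ on $J$. Moreover, the ordinary differential equation
\[
\bar\psi'(x)=\Sigma(j(x)),\quad\bar\psi(x_0)=z_0,\quad\text{where } j(x)=\big(\theta,x,\phi(x),\phi'(x),\bar\psi(x),-\phi''(x)\big),
\]
has a solution on $J$ which is $C^7$ in $(x,\theta,\phi)$. Set $h(x)=M(j(x))$ and $q^\pm=Q^\pm(j(x^\pm))$. By (\ref{tie}), $H(\theta,x,q;\phi,\bar\psi)\leq h(x)$, with equality at $(x^\pm,q^\pm)$.

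Let $\psi=I_3\bar\psi$. Then $|\psi-\bar\psi|+|\psi'-\bar\psi'|\leq C\Delta^2$ on $J$, uniformly on $\mathcal O$. The maximizers of $H(\theta,x,\cdot\,;\phi,\psi)$ are uniformly bounded, because $\phi''\leq-A_0/2$. Also $|h-I_2h|\leq C\Delta^2$. Hence, for a constant $C_1$,
\[
H(\theta,x,q;\phi,\psi)\leq I_2h(x)+C_1\Delta(x)^2\quad\text{on }J\times\R^d,
\]
with equality at $(x^\pm,q^\pm)$. Put $\lambda=-I_2h-(C_1+1)\Delta^2$. Then $\lambda+H\leq-\Delta^2$, with equality at these two points. The polynomials $\lambda$ and $\psi$ have degree at most five. They are Lipschitz functions of $S\in\mathcal O$, and so are $q^\pm$ and $b^\pm=b(\theta,x^\pm,q^\pm)$.

\textbf{Step 4.} Consider the factor equation together with
\begin{align*}
d\phi_t&=\lambda\,dt+\psi\cdot dW_t,\\
d\bar x_t&=\tfrac12(b^++b^-)dt+\tfrac12(q^++q^-)\cdot dW_t,\\
dR_t&=\tfrac12(b^+-b^-)dt+\tfrac12(q^+-q^-)\cdot dW_t+dL_t,
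\end{align*}
started at $S_0$ and reflected at $R=0$. Shrink $\mathcal O$ so that $q^+-q^-$ stays in a closed ball not containing $0$. Extend all coefficients by composing them with the projection onto $\mathcal O$. The resulting system has a unique strong solution and satisfies the hypotheses of Lemma \ref{tanaka}. Up to the hitting time $\tau_0$ of $\partial\mathcal O$, it gives a calibration of type I with $X^\pm=\bar x\pm R$.

Take $\tau$ and $U$ from Lemma \ref{cal}. If $X$ were an optimal wealth process, then $D=X-\bar x$ would be an It\^o process with $|D|=R$ on $[0,\tau]$, by (\ref{two}). Lemma \ref{tanaka} excludes this.

Finally, $U''\leq-A_0/2$ on $J_1$, $U''\leq u''/2$ outside $J_1$, and $U'\leq2u'$. This gives the lower bound on $-xU''/U'$. \eop

\begin{lemma}\label{typeII}
Under Assumptions \ref{assb}, \ref{assf} and \ref{asst}, suppose that $b$ is concave in $q$ and $f$ is concave in $z$, but that for some $\theta$ one of $b(\theta,\cdot,\cdot)$, $f(\theta,\cdot,\cdot)$ is not jointly concave. Then there is a calibration of type II.
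\end{lemma}

\pf Put $M(v,s)=\sup_q[F_v(q)+ps\cdot q]$ for $s\in\R^d$. Given $\theta$, $s$, $z$ and an affine function $\ell(x)=y+px$ with $p>0$, put
\begin{equation}\label{h}
h(x)=M\big((\theta,x,\ell(x),p,z+s\ell(x)),s\big).
\end{equation}

\textbf{Step 1.} Fix any $\theta$ at which joint concavity fails, and omit it from the notation. We find $s,z,\ell$ such that $h$ is not midpoint concave, and such that the supremum $M(v,s)$ is attained at points which are locally bounded in $(x,y,p,z)$.

For points $(x_1,q_1)$ and $(y_1,z_1)$ with $x_1>0$, define
\[
G_s(x,q)=pb(x,q)+f\big(y_1+p(x-x_1),\,z_1+ps(x-x_1)+p(q-q_1)\big)+ps\cdot q .
\]
Then $h_s(x)=\sup_qG_s(x,q)$ is of the form (\ref{h}). Let $-s_0$ be the sum of a supergradient of $b(x_1,\cdot)$ at $q_1$ and a supergradient of $f(y_1,\cdot)$ at $z_1$. Then $h_{s_0}(x_1)=G_{s_0}(x_1,q_1)$ for every $p$. We claim that one can arrange
\begin{equation}\label{viol}
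2h_s(x_1)<G_s(x_1+\hat x,q_1+\hat q)+G_s(x_1-\hat x,q_1-\hat q)
\end{equation}
at $s=s_0$, with $|\hat x|<x_1$. If $b$ violates midpoint concavity at $(x_1,q_1)\pm(\hat x,\hat q)$, take for $(y_1,z_1)$ a point of differentiability of $f$, and let $p$ be small. If $f$ violates it at $(y_1,z_1)\pm(\hat y,\hat z)$, take for $(x_1,q_1)$ a point of differentiability of $b$. Then put $\hat x=\hat y/p$ and $\hat q=(\hat z-s_0\hat y)/p$, and let $p$ be large. In each case the second difference of the differentiable function is negligible, which proves the claim.

The function $s\mapsto h_s(x_1)$ is closed and convex. It is therefore continuous along a segment from $s_0$ into the relative interior of its domain \cite[Theorem 7.5]{Ro}. So (\ref{viol}) holds for some $s$ in that relative interior, and $h_s$ is not midpoint concave.

For this $s$, every direction of recession of $-G_s(x_1,\cdot)$ is a direction of constancy \cite[Theorem 27.1(b)]{Ro}. By the Lipschitz conditions, the limit
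\[
\lim_{t\to\infty}\frac{F_v(tq)+ps\cdot tq}{pt}
\]
does not depend on $(x,y,p,z)$. It thus vanishes on a fixed subspace $\mathcal L$ and is negative outside $\mathcal L$. Each concave function $F_v(q)+ps\cdot q$ is then constant along $\mathcal L$. On a large sphere in $\mathcal L^\perp$, it is strictly below its value at $0$. This last property persists for nearby $(x,y,p,z)$, and it gives a maximizer inside the sphere.

\textbf{Step 2.} We move to a generic configuration. Let $M_n$ be defined like $M$ but with $|q|\leq n$. It is continuous and tame. By concavity, $M=M_n$ wherever $M_n=M_{n+1}$. Let $V_n$ be the set of $(x,y,p,z)$ with $1/n<x,p<n$ and $|y|,|z|<n$. Let $\mathcal N_n$ be the set of $\theta$ with $|\theta|<n$ for which there are $s,z,\ell$, with $|s|<n$, and a compact interval $I$ such that
\begin{itemize}
\item $M_n((\theta,\cdot),s)=M_{n+1}((\theta,\cdot),s)$ on $V_n$;
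\item the segment $\{(x,\ell(x),p,z+s\ell(x)):x\in I\}$ lies in $V_n$;
\item $h$ at the midpoint of $I$ is less than its mean over the two endpoints.
\end{itemize}
The sets $\mathcal N_n$ are definable. By Step 1, they cover the nonempty open set of $\theta$ at which joint concavity fails. By (T1)--(T3), some $\mathcal N_n$ contains an open ball $O$ on which $s=s(\theta)$ can be chosen definable and $C^3$.

On $O\times V_n$, the function $\bar M(v)=M(v,s(\theta))$ is continuous and has a definable maximizer $Q(v)$. Both $\bar M$ and $Q$ are $C^3$ outside a relatively closed definable null set $\mathcal S$. Choose $\theta_0\in O$ at which the section of $\mathcal S$ is null. The map
\[
(x,y,p,z)\mapsto\big(x,\ y+px,\ p,\ z+s(\theta_0)(y+px)\big)
\]
preserves Lebesgue measure. By Fubini's theorem and (T2), after an arbitrarily small change of $(\ell,z)$ the segment meets this section in only finitely many points. We fix such $(\ell,z)$ and call the other points of $I$ regular. The function $h$ is now Lipschitz on $I$, not concave, and $C^3$ near the regular points.

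\textbf{Step 3.} We find regular points $x_0^-<x_0^+$, a compact interval $J\subset I$ containing them in its interior, and a polynomial $g$ such that
\begin{equation}\label{g}
g''>0\ \text{ and }\ g-h\geq c\Delta_0^2\ \text{ on }J,\qquad g(x_0^\pm)=h(x_0^\pm).
\end{equation}
Here $\Delta_0$ has the nodes $x_0^\pm$.

Either $h''>0$ at some regular point, or $h$ is piecewise concave and $h'$ has an upward jump. Choose regular points $x_0^\pm$ close to such a point and symmetric about it. Let $l$ be the chord of $h$ between them. Then $h<l$ on $(x_0^-,x_0^+)$ and $h'(x_0^-)<l'<h'(x_0^+)$. Hence $l-h\geq2\eta|\Delta_0|$ on $[x_0^-,x_0^+]$ for some $\eta>0$, and the numbers $c_\pm=\pm(h-l-\eta\Delta_0)'(x_0^\pm)$ are positive. For large $k$ put
\[
g_k=l+\eta\Delta_0+\frac1k\sum_\pm c_\pm e^{\pm k(x-x_0^\pm)},\qquad g=g_k+I_2(h-g_k).
\]
The cubic correction is $O(1/k)$, so $g''\geq\eta$. The function $g-h$ vanishes with its derivative at $x_0^\pm$. With $t=\pm(x-x_0^\pm)$, we have near these points
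\[
g-h\geq\frac{c_\pm}{k}(e^{kt}-1-kt)-Ct^2\geq\frac{c_\pm}4\min(kt^2,|t|)-Ct^2,
\]
where $C$ does not depend on $k$. For a small fixed $t_0$ and all large $k$, this is at least $t^2$ when $|t|\leq t_0$. On $[x_0^-+t_0,x_0^+-t_0]$ we have $g-h\geq\eta|\Delta_0|-O(1/k)>0$. So (\ref{g}) holds on $J=[x_0^--t_0,x_0^++t_0]$.

The inequality in (\ref{g}) is stable in the following sense.

$(*)$ Suppose that a function is uniformly close to $g-h$ on $J$, is $C^2$-close to it near $x_0^\pm$, and vanishes with its derivative at nodes $x^\pm$ close to $x_0^\pm$. Then it is at least $c\Delta^2$ on $J$, with a uniform $c>0$.

Indeed, its second derivative is bounded below by a positive constant near the nodes, and its values are bounded below by a positive constant elsewhere. By $(*)$, we may replace $g$ by $\tilde g+I_2(h-\tilde g)$, where $\tilde g$ is a polynomial close to $g$ in $C^2(J)$. Thus $g$ can be taken to be a polynomial.

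\textbf{Step 4.} We construct the calibration. The state $(\theta,\phi,x^-,x^+)$ ranges over a small closed ball $\mathcal O$ around $(\theta_0,\ell,x_0^-,x_0^+)$, where $\deg\phi\leq\max(3,\deg g)$. Put
\[
q^\pm=Q\big(\theta,x^\pm,\phi(x^\pm),\phi'(x^\pm),z+s(\theta)\phi(x^\pm)\big).
\]
Let $\rho$ be the $\R^d$-valued cubic with $\rho(x^\pm)=0$ and $\rho'(x^\pm)=-\phi''(x^\pm)q^\pm$. Define
\[
\psi=z+s(\theta)\phi+\rho,\qquad\bar h(x)=\bar M\big(\theta,x,\phi(x),\phi'(x),\psi(x)\big).
\]
Write $\|\cdot\|$ for the supremum norm on $J$, and consider the closed convex cone
\[
\mathcal C=\big\{\phi:\ \|\phi''+tg''\|\leq\tfrac t2\min_Jg''\ \text{ for some }t\geq0\big\}.
\]
For $\phi\in\mathcal C$ put $e=|\rho'|^2/(2|\phi''|)$, with $e=0$ if $\phi$ is affine. Then $\rho'\cdot q+\frac12\phi''|q|^2\leq e$, with equality at $(x^\pm,q^\pm)$. Since also $\rho(x^\pm)=0$, we obtain
\[
H(\theta,x,q;\phi,\psi)\leq\bar h(x)+e(x),\quad\text{with equality at }(x^\pm,q^\pm).
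\]
For fixed $x^\pm$ and $q^\pm$, the function $e$ is homogeneous of degree one in $\phi''$. It is smooth in all these variables when $\phi\in\mathcal C$ and $\phi''\neq0$. So, for $\phi\in\mathcal C$, it is a Lipschitz function of the state with values in $C^2(J)$. Set
\[
\lambda=-g-I_2(\bar h+e-g).
\]
At the initial state, $\bar h=h$, $e=0$ and $\lambda=-g$. If $\mathcal O$ is small and $\phi\in\mathcal C$, then $(*)$ applies to $-\lambda-\bar h-e$. Hence $\lambda+H\leq-c\Delta^2$, with equality at $(x^\pm,q^\pm)$.

Extend $\lambda$ to a Lipschitz function on all of $\mathcal O$. Solve
\[
d\phi_t=\lambda\,dt+\psi\cdot dW_t,\qquad dX_t^\pm=b(\Theta_t,X_t^\pm,q^\pm)dt+q^\pm\cdot dW_t
\]
from the initial state, and stop on reaching $\partial\mathcal O$. It remains to check that $\phi_t$ is strictly concave and belongs to $\mathcal C$ for small $t>0$.

By construction, $\|\psi''\|\leq C\|\phi''\|$ on $\mathcal O$. As $\phi_0''=0$, Gronwall's lemma gives $E\|\phi_t''\|^2\leq Ct^2$. The martingale part $m_t$ of $\phi_t''$ therefore satisfies $E\sup_{r\leq t}\|m_r\|^2\leq Ct^3$. Dividing by $t^2$ and summing over $t=2^{-i}$ shows that $m_t=o(t)$ almost surely. Since $\lambda_t''\to-g''$, we get $\phi_t''/t\to-g''$ as $t\downarrow0$. Let $\tau_0$ be the first time at which the state reaches $\partial\mathcal O$ or $\|\phi_t''/t+g''\|=\frac12\min_Jg''$. Then $\tau_0>0$, and (a)--(d) hold on $[0,\tau_0]$. \eop

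A \emph{randomized portfolio} is defined like an admissible one, but it may be adapted to any larger filtration in which $W$ remains a Brownian motion, on any extension of the space. In that case (\ref{bsde}) contains an additional martingale orthogonal to $W$, as in \cite[Section 5]{EPQ1}, and the objective is $EY_0$.

\begin{theorem}\label{main}
Under Assumptions \ref{assb}, \ref{assf} and \ref{asst}, the following are equivalent.

(i) Problem $\mathrm P(\theta,x,\tau,U)$ has an optimal portfolio for all $\theta\in\R^m$, all $x>0$, all horizons $\tau$ and all $U\in\mathcal U(\tau)$.

(ii) For every $\theta$, the function $b(\theta,\cdot,\cdot)$ is concave on $(0,\infty)\times\R^d$, and the function $f(\theta,\cdot,\cdot)$ is concave on $\R\times\R^d$.

If (ii) fails, nonexistence occurs for a utility $U$ which is $C^\infty$ on $(0,\infty)$ and deterministic outside a compact interval. If (ii) fails while $b$ is concave in $q$ and $f$ is concave in $z$, then the data can be chosen so that there is no optimal randomized portfolio either.
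\end{theorem}

\pf Lemma \ref{exist} shows that (ii) implies (i). Suppose that (ii) fails. If concavity fails in $q$ or in $z$, apply Lemma \ref{typeI}. Otherwise Lemma \ref{typeII} gives a calibration of type II. Its midpoint $x_0$ differs from $X_0^\pm$, so (\ref{two}) fails at time zero, and the problem of Lemma \ref{cal} has no optimal portfolio. In both cases $U$ is given by (\ref{U}).

An orthogonal martingale does not affect (\ref{lin}). Hence Step 2 of Lemma \ref{cal} applies to randomized portfolios and gives (\ref{gap}) with $EY_0$ in place of $Y_0$. For type II the integral in (\ref{gap}) is strictly positive. Thus $EY_0<\phi_0(x_0)$, whereas ordinary portfolios already approach $\phi_0(x_0)$. \eop

Under a scaling property, random horizons are not needed.

\begin{assumption}\label{assh}
The function $b(\theta,\cdot,\cdot)$ is positively homogeneous of degree one. The generator is $f(\theta,y,z)=\beta(\theta)y+k(\theta,z)$, where $k(\theta,\cdot)$ is positively homogeneous of degree one. On some fixed open ball of $\R^d$, the gradient $\nabla_zk(\theta,\cdot)$ exists and is Lipschitz, uniformly in $\theta$.
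\end{assumption}

The last condition is automatic if $d=1$, or if $k$ is tame and independent of $\theta$. It also holds for $k(\theta,z)=-\sum_iK_i(\theta)|z_i|$.

\begin{theorem}\label{fixed}
Under Assumptions \ref{assb}, \ref{assf}, \ref{asst} and \ref{assh}, fix any deterministic $T>0$. Problem $\mathrm P(\theta,x,T,U)$ has an optimal portfolio for all $\theta$, all $x>0$ and all $U\in\mathcal U(T)$ if and only if condition (ii) of Theorem \ref{main} holds.
\end{theorem}

\pf Only necessity needs proof. For $x>0$ we have $b(\theta,x,q)=xb(\theta,1,q/x)$, so concavity in $q$ implies joint concavity. The same implication is obvious for $f$. If (ii) fails, Lemma \ref{typeI} therefore gives a problem $\mathrm P(\theta_0,x_0,\tau,U)$ without solution. We extend it from $\tau$ to $T$. Put $\varphi=U-U(0)$, and choose a constant $\eta>0$ with $-x\varphi''\geq4\eta\varphi'$.

\textbf{Step 1.} We find bounded Borel functions $\pi,\nu,\zeta,\gamma$ of $\theta$ such that $\zeta+\gamma=\pi-\nu$ and, for all $a\in\R^d$,
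\begin{equation}\label{par}
\begin{split}
b(\theta,1,\pi+a)&\leq b(\theta,1,\pi)+\nu\cdot a+\eta|a|^2,\\
k(\theta,\zeta+a)&\leq k(\theta,\zeta)+\gamma\cdot a+\eta|a|^2 .
\end{split}
\end{equation}
Let the ball in Assumption \ref{assh} have centre $z_*$ and radius $r_*$, and let $n$ be large. Let $\pi(\theta)$ be a Borel maximizer of $b(\theta,1,\pi)-\eta|\pi-nz_*|^2$, and put $\nu=2\eta(\pi-nz_*)$. The first inequality holds, and $\pi-nz_*$ and $\nu$ are bounded independently of $n$ and $\theta$.

On the ball with centre $nz_*$ and radius $nr_*$, the gradient $\nabla_zk$ is bounded and has Lipschitz constant $C/n$. By contraction, the equation $\zeta+\nabla_zk(\theta,\zeta)=\pi-\nu$ has a Borel solution within a distance of $nz_*$ that is independent of $n$. Put $\gamma=\nabla_zk(\theta,\zeta)$. The second inequality holds with $C/n$ in place of $\eta$. This follows from Taylor's formula when $|a|\leq nr_*/2$, and from the Lipschitz condition otherwise. Fix $n$ with $C/n\leq\eta$.

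\textbf{Step 2.} Evaluate these functions along $\Theta$. On $[\tau,T]$, define processes $S,\rho,B$ starting at $1$ by
\begin{gather*}
dS=S\big(b(\Theta,1,\pi)dt+\pi\cdot dW\big),\qquad dB=-\beta B\,dt,\\
d\rho=\rho\big(-(\beta+k(\Theta,\zeta))dt+\zeta\cdot dW\big).
\end{gather*}
They have all positive and negative moments. Hence
\[
\bar U(x)=B_TU(0)+\rho_T\varphi(x/S_T)
\]
belongs to $\mathcal U(T)$. Take an admissible portfolio on $[0,T]$, with utility process $Y$ for $\bar U$. On $[\tau,T]$ put
\[
V=X/S,\qquad a=(q-\pi X)/S,\qquad \bar Y=BU(0)+\rho\varphi(V).
\]
By homogeneity,
\[
dV=\big[b(\Theta,V,\pi V+a)-Vb(\Theta,1,\pi)-\pi\cdot a\big]dt+a\cdot dW .
\]
While $V>0$, the volatility of $\bar Y$ is $\bar Z=\rho(\varphi\zeta+\varphi'a)$. By (\ref{par}), the drift of $\bar Y$ plus $f(\Theta,\bar Y,\bar Z)$ is at most
\[
\rho\varphi'\,(\nu-\pi+\zeta+\gamma)\cdot a+\rho|a|^2\Big(\frac{\varphi''}2+\frac{\eta\varphi'}V+\frac{\eta(\varphi')^2}\varphi\Big).
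\]
The first term vanishes. The second is nonpositive, by $V\varphi'\leq\varphi$ and the choice of $\eta$.

If $X$ reaches $0$, it stays there, and from then on $Y=BU(0)=\bar Y$. Also $Y_T=\bar Y_T$, and $\sup|\bar Y-Y|\in L^2$. Apply (\ref{lin}) up to $T$ or the first time that $V$, $S$ or $\rho$ is outside $(1/j,j)$, and let $j\to\infty$. This gives $Y_\tau\leq\bar Y_\tau=U(X_\tau)$. Equality holds for the admissible continuation $X_t=X_\tau S_t$, for which $a=0$.

So $\mathrm P(\theta_0,x_0,T,\bar U)$ has the same value as $\mathrm P(\theta_0,x_0,\tau,U)$. An optimal portfolio for the former would restrict to one for the latter, and so none exists. \eop

\begin{remark}
Tameness and the Markov factor are used only for necessity. They provide maximizers which depend smoothly on a finite-dimensional state. We do not know whether Theorem \ref{main} holds for all Lipschitz or path-dependent coefficients, or whether Assumption \ref{assh} can be removed from Theorem \ref{fixed}.
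\end{remark}

\section{Investors with K-ignorance}

There is no factor in this section.

\subsection{Borrowing rate and large investor}

Take the wealth drift (\ref{exb}) and the generator $f(y,z)=-\sum_iK_i|z_i|$. Positive $K_i$ express ambiguity aversion \cite{CE}, and negative $K_i$ express a taste for ambiguity.

\begin{proposition}
Fix $T>0$ and real constants $r,\bar r,\mu_i,\varepsilon_i,K_i$. An optimal portfolio on $[0,T]$ exists for every $x>0$ and every $U\in\mathcal U(T)$ if and only if
\[
\bar r\geq r,\qquad\varepsilon_i\geq0,\qquad K_i\geq0,\qquad i=1,\dots,d .
\]
\end{proposition}

\pf Theorem \ref{fixed} applies. Each coefficient is piecewise linear, with kinks on distinct hyperplanes, and those of $b$ all meet $\{x>0\}$. So each is concave exactly when all its kinks are concave. \eop

In particular, the condition $K_i+\varepsilon_i\geq0$ suggested by the power utility solution of \cite{JS} is not sufficient. A slight taste for ambiguity destroys existence for some $U$, however costly trading is. So does a slight favourable price impact, however strong the ambiguity aversion.

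\begin{remark}
Theorem \ref{fixed} would be false if only deterministic utilities $u$ were allowed. Take $d=1$, $b=|q|$ and $f=0$. For any portfolio, $B=\int\sgn(q)dW$ with $\sgn(0)=1$ is a Brownian motion, and $dX=|q|(dt+dB)$. Hence $Eu(X_T)\leq E\tilde u(\zeta e^{-B_T-T/2})+\zeta x$ for all $\zeta>0$. The infimum over $\zeta$ is the value of Merton's problem with market price of risk $1$. Merton's portfolio is nonnegative, so it attains this bound.
\end{remark}

\subsection{Nonlinear discounting}

Nonexistence can nevertheless occur with a deterministic utility and a deterministic horizon, which is the setting of \cite{JS}. Let $d=1$ and
\[
b(x,q)=\mu q-\varepsilon|q|,\qquad f(y,z)=f_0(y)-K|z|,
\]
where $K,\varepsilon\geq0$ and $|\mu|\leq K+\varepsilon$. For $f_0=0$, this is the case in which the investor of \cite{JS} stays out of the market.

\begin{proposition}
Suppose that $f_0$ is Lipschitz, tame and not concave. For every sufficiently small $T>0$, there are $x>0$ and a deterministic $u\in\mathcal U(T)$ for which no optimal portfolio on $[0,T]$ exists, randomized or not.
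\end{proposition}

\pf Choose $\ell(x)=y+x$ so that $h=f_0\circ\ell$ is not concave on a compact interval of $(0,\infty)$. For increasing concave $\phi$, we have $H(x,q;\phi,0)\leq f_0(\phi(x))$, with equality at $q=0$. So Steps 3 and 4 of Lemma \ref{typeII} apply with $q^\pm=0$, $\psi=0$, $e=0$ and $\bar h=f_0\circ\phi$. They produce a deterministic calibration of type II. For small $T$, take $t_1=T$ in Lemma \ref{cal}. Then $\tau=T$, and the utility (\ref{U}) is deterministic. The conclusion follows as in Theorem \ref{main}. \eop

One example is $f_0(y)=-\delta_1y^++\delta_2y^-$ with $0\leq\delta_1<\delta_2$, where negative utility is discounted faster than positive utility. This investor has a strictly concave terminal utility and dislikes ambiguity. The supremum is approached by lotteries that are resolved earlier and earlier, and no portfolio attains it.

\end{document}
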